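\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\KT}{\mathtt{KT}}
\newcommand{\SF}{\mathtt{SF}}
\newcommand{\SYNC}{\ensuremath{\textsc{sync}}}
\newcommand{\ASYNC}{\ensuremath{\textsc{async}}}
\newcommand{\nbar}{\overline{n}}

\begin{document}

\title{The Round Complexity of Distributed Preference Aggregation\\ with Few Crashes}
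\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed preference aggregation, $n$ processes, up to $t$ of which may crash, start with strict rankings of $m$ alternatives. They must decide rankings that are close to one another and that respect every comparison on which the correct processes are unanimous. Wood, Mendes, and Pulaj proved strong impossibility results for synchronous systems with $n\le mt$ and asynchronous systems with $n\le(m+1)t$. We study deterministic algorithms for all larger $n$.

In this range the synchronous task is solvable, but slowly. Agreement within Spearman footrule distance $\epsilon<\floor{m^2/4}$ requires more than $t/\sqrt{4\epsilon+1}$ rounds. This is sharp, including the leading constant: for every $\delta>0$ and all sufficiently large $\epsilon$, we give an algorithm with $(1+\delta)t/(2\sqrt{\epsilon})+O_\delta(1)$ rounds. For large $m$ and $\epsilon\ge(1/4+\delta)m^2$, only $O_\delta(1)$ rounds are needed. In asynchronous systems, the least achievable footrule distance is $(1/4+o(1))\min\{m,t+1\}^2$ as this minimum grows. For the Kendall tau metric, we prove analogous bounds that leave a constant factor open.
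\end{abstract}

\section{Introduction}\label{Sec:Intro}

Preference aggregation asks how to combine individual rankings of a set of alternatives into a collective ranking. Its most basic requirement is \emph{unanimity}: if every voter puts $a$ above $b$, then so does the outcome. Wood, Mendes, and Pulaj \cite{WMP} study this requirement when the voters are $n$ processes, up to $t$ of which crash, and only the correct processes count towards unanimity. They allow the decisions to differ, provided that there are at most $k$ of them (\emph{$k$-set} aggregation) or that any two are within distance $\epsilon$ (\emph{$\epsilon$-approximate} aggregation).

Their conclusions are negative. Suppose that the inputs and outputs are arbitrary strict rankings of $m$ alternatives. Write $\nbar=n$ for a synchronous system and $\nbar=n-t$ for an asynchronous one. If $\nbar\le mt$, then cyclic preference profiles rule out every $k<\min\{m,n\}$, every Kendall tau distance $\epsilon<\floor{m^2/4}$, and every Spearman footrule distance $\epsilon<\floor{m^2/2}$. The last quantity is the diameter of the footrule metric. The authors close by asking whether topological methods give stronger asynchronous results.

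We determine how much of this obstruction remains when $\nbar>mt$. Synchronous impossibility does not remain at all, since even consensus becomes solvable. Consensus takes more than $t$ rounds, however, and the usual reason to settle for approximate agreement is speed: on the real line, the number of rounds is at most logarithmic in the required precision, however large $t$ is \cite{DLPSW,Fekete}. Rankings behave differently. Everything is governed by one number, which is
\[
\kappa=\min\{m,\floor{t/r}+1\}
\]
for $r$ synchronous rounds, and $\kappa=\min\{m,t+1\}$ in an asynchronous system.

Our contributions, all for deterministic algorithms and $\nbar>mt$, are as follows.
\begin{enumerate}
\item Some execution has two decisions at footrule distance at least $\floor{\kappa^2/4}$. Conversely, distance $(1/4+\delta)\kappa^2+O_\delta(1)$ is achievable for every $\delta>0$, at the cost of $O_\delta(1)$ additional rounds in the synchronous case (Theorem~\ref{Thm:main}). The hidden constants do not depend on $n$, $t$, $m$, or $r$. This algorithm is the main technical contribution.

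\item It follows that, for $\epsilon$ large but below $\floor{m^2/4}$, the synchronous round complexity is $t/(2\sqrt{\epsilon})$ up to a factor $1\pm\delta$ and an additive $O_\delta(1)$. For large $m$ it drops to $O_\delta(1)$ at $\epsilon=(1/4+\delta)m^2$, just above half of the diameter (Corollary~\ref{Cor:rounds-SF}). We also obtain the asymptotically exact asynchronous threshold (Corollary~\ref{Cor:async}), which answers the question of \cite{WMP} for this metric.

\item For the Kendall tau metric, we prove the lower bound $(\kappa^2-1)/6$ and achieve $\floor{\kappa^2/4}$ with twelve additional rounds. The round complexity is therefore $\Theta(1+t/\sqrt{\epsilon+1})$ for all $\epsilon<(m^2-1)/6$ (Corollary~\ref{Cor:rounds-KT}). We do not determine the leading constant for this metric.
\end{enumerate}

Section~\ref{Sec:Background} describes the tasks and models. Section~\ref{Sec:Init} collects elementary subroutines. Section~\ref{Sec:Lower} proves the lower bounds. Section~\ref{Sec:Main} gives the algorithms and ends with the main theorem and its corollaries. Earlier work, including the sources of the tools we use, is discussed in Section~\ref{Sec:Related}.

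\section{Background}\label{Sec:Background}

We write $[n]\triangleq\{1,\dots,n\}$. Floors, ceilings, and inequalities between vectors are taken coordinatewise, and $\one$ is the all-ones vector.

\subsection{Preferences and Tasks}

The set of alternatives is $X=[m]$, where $m\ge2$, and $L(X)$ is the set of strict rankings of $X$. For $R\in L(X)$, we write $a\succ_R b$ if $a$ is above $b$, and $\rank_R(a)\in[m]$ for the position of $a$, counted from the top.

\begin{definition}[Metrics]
For $R,S\in L(X)$, a pair of alternatives is \emph{inverted} if $R$ and $S$ order it differently. The \emph{Kendall tau} distance $\KT(R,S)$ is the number of inverted pairs. The \emph{Spearman footrule} distance is $\SF(R,S)\triangleq\sum_{a\in X}|\rank_R(a)-\rank_S(a)|$.
\end{definition}

An inverted pair contributes $\pm1$ to two of the rank differences, so $\SF\le2\,\KT$ \cite{DG}. Both metrics take integer values, and we take $\epsilon$ to be a nonnegative integer.

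\begin{definition}[Preference Aggregation \cite{WMP}]
Every process has an input in $L(X)$, and every correct process must decide an element of $L(X)$. An ordered pair $(a,b)$ is \emph{unanimous} in an execution if the input of every correct process has $a$ above $b$. An algorithm satisfies \emph{unanimity} if every correct process puts $a$ above $b$ in its decision, for every unanimous $(a,b)$. It solves \emph{$k$-set aggregation} if, in addition, the correct processes decide at most $k$ different rankings. It solves \emph{$\epsilon$-approximate aggregation} if, in addition to unanimity, any two of these rankings are within distance $\epsilon$.
\end{definition}

\subsection{Synchrony Models}

The processes $p_1,\dots,p_n$ are deterministic and communicate by messages. At most $t$ of them crash, where $1\le t<n$, and a process is \emph{correct} if it never crashes. In the $\SYNC$ model they proceed in rounds. A process that crashes in a round delivers an arbitrary subset of its messages for that round and then stops. An algorithm \emph{uses $r$ rounds}, where $r\ge1$, if every process that completes round $r$ has decided. In the $\ASYNC$ model, messages have finite but unbounded delays. As in \cite{WMP}, a process may crash after it decides.

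\begin{definition}[Parameters]\label{Def:kappa}
In the $\SYNC$ model, fix an integer $r\ge1$ and put $\nbar\triangleq n$ and $f\triangleq\floor{t/r}$. In the $\ASYNC$ model, put $\nbar\triangleq n-t$ and $f\triangleq t$. In both models, let
\[
\kappa\triangleq\min\{m,f+1\}.
\]
\end{definition}

\textbf{We assume from now on that $\nbar>mt$.} Statements apply to both models unless one is named, and round counts refer to the $\SYNC$ model.

\section{Initial Observations}\label{Sec:Init}

This section adapts standard subroutines to our setting. In an \emph{exchange}, every process sends a message to all processes, itself included. It then collects the messages of that round in the $\SYNC$ model, or the first $n-t$ messages of that exchange in the $\ASYNC$ model. Whenever we speak of the outputs of a step, we include all processes that complete it, even those that crash later.

\begin{lemma}[Averaging]\label{Lem:avg}
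Suppose that the processes exchange vectors, and each replaces its vector by the mean of those it collects. The new vectors lie in the convex hull of the old ones. In any norm, their diameter is at most $t/\nbar<1/m$ times the old diameter.
\end{lemma}
\begin{proof}
Every process collects at most $\nbar$ messages, and any two processes have at least $\nbar-t$ senders in common. Both means give weight at least $1/\nbar$ to each common sender. Their difference is therefore $t/\nbar$ times a difference of two points of the convex hull.
\end{proof}

\begin{lemma}[Safe Proposals]\label{Lem:safe}
After one exchange of inputs, every process can compute a ranking that respects all unanimous pairs.
\end{lemma}
\begin{proof}
Suppose that a process collects $\nbar-e$ inputs, and let $t'=t-e\ge0$. At most $t'$ of these inputs come from faulty processes: in the $\SYNC$ model the $e$ silent processes are faulty, and in the $\ASYNC$ model $e=0$. For $a\ne b$, draw an arc $a\to b$ if at most $t'$ collected inputs have $b$ above $a$. Every unanimous pair is an arc. Since $\nbar-e>mt'$, any set of at most $m$ arcs is respected by some collected input. Hence there is no directed cycle, and any topological order will do.
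\end{proof}

Our algorithms work with scores instead of rankings.

\begin{definition}[Margin]
A vector $x\in\R^m$ has \emph{margin $\mu$} in an execution if $x_b-x_a\ge\mu$ for every unanimous pair $(a,b)$. To \emph{sort} $x$ is to rank the alternatives by increasing $x_a$, breaking ties by increasing $a$.
\end{definition}

The vectors with margin $\mu$ form a convex set. If $\mu>0$, then sorting any of them respects the unanimous pairs.

\begin{lemma}[Shifted Rounding]\label{Lem:round}
Suppose that the processes hold vectors in $\R^N$ of $\ell_\infty$-diameter at most a known bound $H\ge1$. Using $\ceil{\log_m(2NH)}$ exchanges, they can compute integer vectors with the following property. There is a single point $y$ in the convex hull of the initial vectors such that every output equals $\floor{y+\theta\one}$ for some $\theta\in[0,1)$.
\end{lemma}
\begin{proof}
Repeated averaging brings the diameter below $1/(2N)$. Consider a process that now holds $y'$. Any $N$ points of $\R/\Z$ leave a gap of length at least $1/N$, so the process can choose $\theta\in[0,1)$ for which every $y'_a+\theta$ is at distance at least $1/(2N)$ from $\Z$. It outputs $\floor{y'+\theta\one}$. If $y$ is the vector held by one fixed correct process, then this output equals $\floor{y+\theta\one}$.
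\end{proof}

We call $y$ the \emph{reference point}. The outputs lie between $\floor{y}$ and $\ceil{y}$, and they form a chain because they increase with $\theta$. A coordinate on which all initial vectors have the same integer value is unchanged. Integer margins are preserved.

\begin{lemma}[Set Agreement \cite{Chaudhuri,CHLT}]\label{Lem:set}
Suppose that the processes hold values from a totally ordered set. Using $r$ rounds, they can each adopt one of these values so that at most $f+1$ values remain.
\end{lemma}
\begin{proof}
In the $\ASYNC$ model, $p_1,\dots,p_{t+1}$ broadcast their values, and everyone adopts the first value to arrive. In the $\SYNC$ model, the processes exchange values $r$ times and always keep the minimum. Some round has at most $f$ crashes. After it, every process holds either the minimum over the senders that did not crash, or the value of one that did. Later rounds create no new values.
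\end{proof}

\begin{proposition}\label{Prop:set-upper}
There is an algorithm for $\kappa$-set aggregation that uses $r+5$ rounds.
\end{proposition}
\begin{proof}
Each process computes a ranking $R$ by Lemma~\ref{Lem:safe} and forms the vector $2\,\rank_R$, which has margin $2$. The processes apply Lemma~\ref{Lem:round} with $H=2m$, using at most four exchanges, and then Lemma~\ref{Lem:set}. They sort the resulting vectors, of which there are at most $f+1$. The vectors form a chain in a unit cube of dimension $m$. Such a chain has at most $m+1$ members, and if it has $m+1$, then its ends differ by $\one$ and give the same ranking. So at most $m$ rankings are decided.
\end{proof}

With $r=t+1$ we get consensus. Thus the hypothesis $n\le mt$ in the synchronous impossibility results of \cite{WMP} cannot be weakened.

\section{Lower Bounds from Cyclic Preference Lists}\label{Sec:Lower}

In this section, $A$ is an algorithm that satisfies unanimity and, in the $\SYNC$ model, uses $r$ rounds. Our bounds are trivial for $\kappa=1$, so assume $\kappa\ge2$ and put $d=\kappa-1$. We use a cyclic preference list, as in \cite{WMP}, on the first $\kappa$ alternatives. For $j\in[\kappa]$, let $Q_j$ be the ranking
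\[
j\succ j+1\succ\dots\succ\kappa\succ1\succ\dots\succ j-1\succ\kappa+1\succ\dots\succ m.
\]
Write $j^-$ for the cyclic predecessor of $j$ in $[\kappa]$. Every $Q_i$ with $i\neq j$ has $j^-$ above $j$.

Since $\nbar>mt$, no single profile forces disagreement. We use a family of executions, indexed by the simplex $\Delta=\{x\in\R_{\ge0}^{\kappa}:\sum_jx_j=1\}$. It is a continuous version of the construction of Chaudhuri, Herlihy, Lynch, and Tuttle \cite{CHLT}. We give all crashed processes the same state $\bot$.

\begin{lemma}\label{Lem:family}
In the $\SYNC$ model, there are executions $\Xi(x)$ of $A$ for $x\in\Delta$, each with at most $t$ crashes, and closed sets $\Sigma_1,\dots,\Sigma_n\subseteq\Delta$ such that:
\begin{enumerate}
\item every input in $\Xi(x)$ is some $Q_j$ with $x_j>0$;
\item every point of $\Delta$ lies in at most $d$ of the sets $\Sigma_i$;
\item the state of $p_i$ after round $r$ of $\Xi(x)$ is locally constant on $\Delta\setminus\Sigma_i$.
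\end{enumerate}
\end{lemma}
\begin{proof}
Give $p_i$ the input $Q_j$, where $j$ is least such that $x_1+\dots+x_j\ge i/(n+1)$. This ensures (1). Let $\Sigma_i$ be the set where one of the $d$ proper partial sums of $x$ equals $i/(n+1)$. Then (2) and (3) hold for the initial states. We show how to maintain them for one more round with at most $d$ new crashes. This suffices because $rd\le t$.

Let $\sigma_i(x)=\min\{1,\mathrm{dist}(x,\Sigma_i)\}$, with $\sigma_i=1$ if $\Sigma_i$ is empty. The $(d+1)$st smallest of the numbers $\sigma_i(x)$ is continuous in $x$, and it is positive by (2). So it exceeds some $\eta\in(0,1)$ throughout $\Delta$. Put $\eta_j=j\eta/(n+1)$ for $j\in[n]$. In the next round of $\Xi(x)$, a process $p_i$ that has not yet crashed does so if and only if $\sigma_i(x)\le\eta$. Its message reaches $p_j$ if and only if $\sigma_i(x)>\eta_j$. There are at most $d$ new crashes, and processes that do not crash reach everyone. Define the closed sets
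\[
\Sigma'_j=\{x:\sigma_j(x)=\eta\}\cup\bigcup_{i\in[n]}\{x:\sigma_i(x)=\eta_j\}.
\]
At most $d$ indices $i$ have $\sigma_i(x)\le\eta$. Each puts $x$ in at most one $\Sigma'_j$, because $\eta,\eta_1,\dots,\eta_n$ are distinct. This gives (2).

For (3), let $x\notin\Sigma'_j$. If $\sigma_j(x)<\eta$, then the new state of $p_j$ is $\bot$ near $x$. Otherwise $\sigma_j(x)>\eta$, so near $x$ the old state of $p_j$ is constant and $p_j$ does not crash in this round. Consider any $p_i$. If $\sigma_i(x)<\eta_j$, then near $x$ no message passes from $p_i$ to $p_j$. If $\sigma_i(x)>\eta_j$, then near $x$ the old state of $p_i$ is constant and whatever it sends to $p_j$ arrives. Hence the new state of $p_j$ is constant near $x$.

After round $r$, we let no further process crash.
\end{proof}

\begin{lemma}[Balanced Execution]\label{Lem:balanced}
Let $\phi:L(X)\to\R^\kappa$ satisfy $\sum_j\phi_j(R)=0$ for all $R$, and $\phi_j(R)>0$ whenever $j^-\succ_Rj$. Then $A$ has an execution with inputs among $Q_1,\dots,Q_\kappa$ in which $0$ lies in the convex hull of the vectors $\phi(S)$, where $S$ ranges over the decisions of the correct processes.
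\end{lemma}
\begin{proof}
First consider the $\SYNC$ model. Take the family of Lemma~\ref{Lem:family}, and define $\sigma_i$ from the final sets $\Sigma_i$ as in its proof. Let $S_i(x)$ be the decision of $p_i$ in $\Xi(x)$, and put
\[
G(x)=\sum_{i:\ p_i\text{ is correct in }\Xi(x)}\sigma_i(x)\,\phi(S_i(x)).
\]
The contribution of $p_i$ is $\sigma_i$ times a bounded function that is locally constant wherever $\sigma_i>0$. So $G$ is continuous. Since $n>mt\ge t+d$, some correct process has $\sigma_i(x)>0$. If $x_j=0$, then $(j^-,j)$ is unanimous, and therefore $G_j(x)>0$. The coordinates of $G(x)$ sum to zero, so every $x$ lies in one of the closed sets $\{G_j\le0\}$ with $x_j>0$. By the Knaster--Kuratowski--Mazurkiewicz lemma, these $\kappa$ sets have a common point $x$. There $G(x)=0$, and $\Xi(x)$ is the required execution.

Now consider the $\ASYNC$ model, and suppose that there is no such execution. A nonzero vector with sum zero has a positive coordinate, and $L(X)$ has finitely many subsets. So there is a $\gamma>0$ such that, in every execution with these inputs, every point of the convex hull has a coordinate that is at least $\gamma$. This remains true if we include the decisions of faulty processes, because every finite prefix of an execution is also a prefix of one without crashes. For the same reason, if no process has input $Q_j$, then all decisions $S$ have $\phi_j(S)>0$.

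We can now solve ordinary $d$-set agreement on the values $[\kappa]$. A process with value $j$ runs $A$ on $Q_j$ and obtains $S$. Starting from the vectors $\phi(S)$, the processes average until the $\ell_\infty$-diameter is below $\gamma$. Each decides an index at which its vector is nonpositive. Such an index exists and is the value of some process. The vector of any one process is at least $\gamma$ at some index, and no process decides that index. So at most $d\le t$ values are decided, which is impossible \cite{BG,HS,SZ}.
\end{proof}

\begin{proposition}\label{Prop:lower}
In some execution of $A$, the correct processes decide at least $\kappa$ rankings. In some execution, their decisions have footrule diameter at least $\floor{\kappa^2/4}$ and Kendall tau diameter at least $(\kappa^2-1)/6$.
\end{proposition}
\begin{proof}
For each $R$, choose $j(R)\in[\kappa]$ that $R$ ranks above its cyclic predecessor. Apply Lemma~\ref{Lem:balanced} to $\phi(R)=\one/\kappa-e_{j(R)}$, where $e_j$ is the $j$th unit vector. All $\kappa$ values of $j(R)$ must occur among the decisions. This proves the first claim.

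Next apply the lemma to $\phi_j(R)=\rank_R(j)-\rank_R(j^-)$. We obtain a probability distribution on the decisions of one execution under which all $a\in[\kappa]$ have the same expected rank. By unanimity these alternatives fill the top $\kappa$ positions, so this expected rank is $(\kappa+1)/2$. Let $R$ and $S$ be independent samples. By Jensen's inequality, applied to $S$,
\[
\E\,\SF(R,S)\ge\E\sum_{a\in[\kappa]}\Big|\rank_R(a)-\frac{\kappa+1}2\Big|=\sum_{i=1}^\kappa\Big|i-\frac{\kappa+1}{2}\Big|=\floor{\frac{\kappa^2}4}.
\]

For Kendall tau, define vectors indexed by ordered pairs of distinct $a,b\in[\kappa]$ by
\[
u_R(a,b)=\operatorname{sgn}\big(\rank_R(a)-\rank_R(b)\big),\qquad v_R(a,b)=\tfrac2\kappa\big(\rank_R(a)-\rank_R(b)\big).
\]
Then $\E v_R=0$, and every decision satisfies
\[
\|u_R-v_R\|_2^2=2\sum_{i=1}^{\kappa-1}(\kappa-i)\Big(1-\frac{2i}\kappa\Big)^2=\frac{(\kappa-1)(\kappa-2)}3.
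\]
Hence $\E\langle u_R,u_S\rangle=\|\E(u_R-v_R)\|_2^2\le(\kappa-1)(\kappa-2)/3$. Since $4\,\KT(R,S)\ge\kappa(\kappa-1)-\langle u_R,u_S\rangle$, we get $\E\,\KT(R,S)\ge(\kappa^2-1)/6$.
\end{proof}

\section{Algorithms in Synchronous and Asynchronous Systems}\label{Sec:Main}

The lower bounds use only $\kappa$ alternatives. We first show that additional alternatives cannot improve their order of magnitude. We then show that the constant $1/4$ for the footrule is optimal.

\subsection{Confining the Disagreement}

A few different score vectors may still differ on every alternative. The next lemma converts a bound on the number of vectors into a bound on the number of alternatives in dispute.

\begin{lemma}\label{Lem:confine}
Using $r+8$ rounds, every process can compute $z\in\Z^m$ with margin $1$ and $w\in\{0,1\}^m$ such that the following hold. Let $D$ be the set of alternatives $a$ for which two processes have different values of $z_a$.
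\begin{enumerate}
\item The vectors $z$ have $\ell_\infty$-diameter at most $1$.
\item Every process has $w_a=1$ for all $a\in D$.
\item At most $\min\{f,m\}$ alternatives $a$ have $w_a=1$ at one or more processes.
\end{enumerate}
\end{lemma}
\begin{proof}
Run the algorithm of Proposition~\ref{Prop:set-upper} without the final sorting. The vectors held have margin $2$ and form a chain $z^0\le\dots\le z^e$ in a unit cube, where $e\le f$. The supports $B_i$ of the differences $z^i-z^{i-1}$ are disjoint. For every $y$ in the convex hull of the chain, $y-z^0$ is constant on each $B_i$ and zero elsewhere.

The processes average three times, after which the $\ell_\infty$-diameter is below $m^{-3}\le1/(4m)$. A process holding $y$ puts
\[
u_a=y_a+\frac{a-1/2}{m},\qquad z_a=\floor{u_a},
\]
and it sets $w_a=1$ if and only if $\mathrm{dist}(u_a,\Z)<1/(4m)$. Since $y$ has margin $2$, both $u$ and $z$ have margin $1$. Property (1) is clear. If $a\in D$, then an integer lies between the values of $u_a$ at two processes. All values of $u_a$ are then at distance less than $1/(4m)$ from that integer, which gives (2).

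For (3), fix the vector $u$ of one process. If any process has $w_a=1$, then $\mathrm{dist}(u_a,\Z)<1/(2m)$. This fails for every $a$ outside $B_1\cup\dots\cup B_e$. It holds for at most one $a$ in each $B_i$, because the numbers $u_a$ with $a\in B_i$ are at least $1/m$ apart modulo $1$.
\end{proof}

\begin{proposition}\label{Prop:KT-upper}
There is an algorithm for $\floor{\kappa^2/4}$-approximate aggregation under $\KT$ that uses $r+12$ rounds.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{Lem:confine} and put $x_a=m(mz_a+a)$. This vector has margin $m$, and its coordinates are at least $m$ apart. Apply Lemma~\ref{Lem:round} with $H=m^2$, using at most four exchanges, and sort the result. Unanimity holds because the margin is preserved.

Let $y$ be the reference point, and join $a$ to $b$ if $|y_a-y_b|<1$. Outside $D$ we have $y_a=x_a$, so each component of this graph contains at most one alternative outside $D$. The sizes $c_i$ of the components therefore satisfy $\sum_i(c_i-1)\le\min\{|D|,m-1\}\le\kappa-1$.

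Any two rounded vectors differ by the indicator vector of a set $B$. A pair can be inverted only if it is joined and exactly one of its members is in $B$. So at most $\sum_i\floor{c_i^2/4}$ pairs are inverted. The sequence $\floor{(e+1)^2/4}$, for $e\ge0$, starts at $0$ and has nondecreasing increments $1,1,2,2,\dots$. It is therefore superadditive, and the sum is at most $\floor{\kappa^2/4}$.
\end{proof}

For the footrule this gives $\kappa^2/2$, about twice the lower bound. The following picture motivates the rest of the section. Build a ranking by inserting $1,\dots,\kappa$ in turn, each at the top or the bottom according to a fair coin. In two independent trials, the coins for $a$ differ half of the time, and this displaces $a$ by about $a$ positions. The effects of the later coins on $a$ nearly cancel. The footrule distance is thus about $\sum_a a/2\approx\kappa^2/4$. We must imitate this experiment deterministically, near every score vector, and without knowing $D$.

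\subsection{Choosing Compatible Options}

The \emph{clique complex} $\Cl(G)$ of a possibly infinite graph $G$ has the finite cliques of $G$ as its simplices. A space is \emph{$j$-connected} if it is nonempty and, for $0\le i\le j$, every continuous map from the $i$-sphere into it extends to the ball. The following fact is known \cite{Meshulam,ACK,Kahle}. We recall the argument of \cite{Kahle} because our graphs are infinite.

\begin{lemma}\label{Lem:conn}
Let $j\ge-1$. If every set of at most $2j+2$ vertices of a nonempty graph $G$ lies in the closed neighborhood of a vertex, then $\Cl(G)$ is $j$-connected.
\end{lemma}
\begin{proof}
We use induction on $j$; the case $j=-1$ is trivial. The image of a sphere lies in finitely many closed stars of vertices. By the nerve theorem \cite[Theorem~10.6]{Bjorner}, their union is $j$-connected provided that any $i$ of them have a $(j-i+1)$-connected intersection, for $1\le i\le j+2$. A single star is a cone. For $i\ge2$, the intersection is the clique complex of the common closed neighborhood of $i$ vertices. This graph is nonempty, and any $2j+2-i\ge2(j-i+1)+2$ of its vertices lie in one of its closed neighborhoods. The induction hypothesis applies.
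\end{proof}

We turn this into a distributed subroutine whose running time depends only on the number of different values that the processes hold.

\begin{definition}[Selection Problem]
A \emph{selection problem of order $k$} consists of a finite totally ordered set $V$ of \emph{values}, a set $\mathcal O(v)$ of \emph{options} for each $v\in V$, a reflexive and symmetric \emph{compatibility} relation on options, and a family $\mathcal T$ of nonempty subsets of $V$ of size at most $k$, closed under nonempty subsets. Write $\mathcal O(T)\triangleq\bigcup_{v\in T}\mathcal O(v)$. We require that, for every $T\in\mathcal T$ and every set of at most $2k$ options in $\mathcal O(T)$, some option in $\mathcal O(T)$ is compatible with all of them.
\end{definition}

\begin{lemma}[Selection]\label{Lem:select}
For every $k$ there is a number $c(k)$ with the following property. In any selection problem of order $k$, if the set $T$ of values held by the processes belongs to $\mathcal T$, then the processes can choose pairwise compatible options in $\mathcal O(T)$ using $c(k)$ exchanges.
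\end{lemma}
\begin{proof}
Define \emph{tokens} recursively. A token over a finite set $T$ is a pair $(U,Q)$, where $U$ is a nonempty subset of $T$ and $Q$ is a set of at most $2k$ tokens over $U$. The recursion starts with $Q=\emptyset$. Let $G_T$ be the graph on the tokens over $T$ in which each $(U,Q)$ is joined to the members of $Q$. Any set $Q$ of at most $2k$ tokens has the common neighbor $(T,Q)$. By Lemma~\ref{Lem:conn}, $\Cl(G_T)$ is $(k-1)$-connected.

Let $\Delta(T)$ be the simplex of probability distributions on $T$. For all ordered sets with $1\le|T|\le k$, we construct continuous maps $F_T:\Delta(T)\to\Cl(G_T)$ that commute with order-preserving bijections and satisfy $F_T|_{\Delta(U)}=F_U$ for $U\subseteq T$. We proceed by induction on $j=|T|$. The maps for smaller sets consistently prescribe $F_{[j]}$ on the boundary of $\Delta([j])$. We extend it to the interior by connectivity, and transport it to the other ordered sets of size $j$.

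By compactness, the image of $F_{[k]}$ lies in a finite subcomplex, say with $\nu$ vertices. By uniform continuity, there is an $\eta>0$ such that moving a point by at most $\eta$ in $\ell_1$ changes each barycentric coordinate of its image by less than $1/\nu$. The numbers $\nu$ and $\eta$ depend only on $k$. They serve for every $F_T$, since $F_T$ is a copy of a restriction of $F_{[k]}$.

Each process starts with the point mass at its value. By Lemma~\ref{Lem:avg}, a number of exchanges depending only on $\eta$ brings the $\ell_1$-diameter below $\eta$. A process holding $\lambda\in\Delta(T)$ can compute $F_T(\lambda)=F_{\operatorname{supp}\lambda}(\lambda)$ without knowing $T$. It picks a token with the largest barycentric coordinate. This coordinate is at least $1/\nu$, so it is positive at every other process too. Hence any two picked tokens are equal or adjacent.

Finally, fix in advance an option for every token $(U,Q)$ with $U\in\mathcal T$. We choose it recursively in $\mathcal O(U)$, compatible with the options of all tokens in $Q$. This is possible because those options lie in $\mathcal O(U)$ and there are at most $2k$ of them. Each process outputs the option of its token.
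\end{proof}

We apply the lemma to the rounding of a bounded number of scores.

\begin{definition}[Balanced Rounding]\label{Def:balanced}
Fix $\delta\in(0,1)$ and a positive integer $h$. A \emph{value} is a function $v:E\to\R$, where $E\subseteq X$ and $|E|\le h$. An \emph{option} for $v$ is a function $o:E\to\Z$ with $o_a\in\{\floor{v_a},\ceil{v_a}\}$ such that
\begin{align}
\sum_{a\in E}|o_a-v_a|&\le(1/2+\delta)h,\label{Eq:near}\\
\Big|\sum_{a\in E:\ q<v_a<q+1}(o_a-v_a)\Big|&\le\delta h\qquad\text{for every }q\in\Z.\label{Eq:cancel}
\end{align}
Options $o,o'$ with domains $E,E'$ are \emph{compatible} if
\begin{equation}\label{Eq:compatible}
\sum_{a\in E\cap E'}|o_a-o'_a|\le(1/2+3\delta)h.
\end{equation}
The family $\mathcal T$ consists of the nonempty sets of at most $3h+1$ values, any two of which differ by at most $\delta$ wherever both are defined.
\end{definition}

\begin{lemma}\label{Lem:hoeffding}
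If $(14h+6)e^{-2\delta^2h}<1$, then Definition~\ref{Def:balanced}, restricted to any finite set of values, gives a selection problem of order $3h+1$.
\end{lemma}
\begin{proof}
Let $T\in\mathcal T$, and let at most $6h+2$ options in $\mathcal O(T)$ be given. Take $v\in T$, and round its coordinates independently to $o_a\in\{\floor{v_a},\ceil{v_a}\}$ with $\E o_a=v_a$. The sum in \eqref{Eq:near} has mean at most $h/2$. Each sum in \eqref{Eq:cancel} has mean zero, and at most $h$ of these sums are nonempty.

Let $o'$ be one of the given options, say for $v'\in T$. Since $o'_a$ is an integer, $\E|o_a-o'_a|=|v_a-o'_a|\le|v'_a-o'_a|+\delta$ on the common domain. By \eqref{Eq:near} for $o'$, the sum in \eqref{Eq:compatible} has mean at most $(1/2+2\delta)h$.

In all we have at most $7h+3$ sums. Each has at most $h$ independent terms with ranges of length at most $1$. By Hoeffding's inequality, each deviates from its mean by more than $\delta h$ with probability at most $2e^{-2\delta^2h}$. With positive probability none does, and then $o$ is an option for $v$ that is compatible with all the given options.
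\end{proof}

\subsection{The Footrule Algorithm}

Fix an integer $\Lambda\ge2$, and put $\delta=1/\Lambda$ and $M=2^{2\Lambda}$. Fix $h\ge\Lambda+1$ satisfying Lemma~\ref{Lem:hoeffding}, and put $g=h-1$. These constants depend only on $\delta$. We divide the disputed alternatives into $J=\ceil{\kappa/g}$ \emph{groups}. Group $j\in[J]$ has \emph{level}
\[
\ell_j=\Lambda+\floor{\frac{j-1}{\ceil{\delta J}}}\in\{\Lambda,\dots,2\Lambda-1\}.
\]
Levels are nondecreasing in $j$, and each has at most $\ceil{\delta J}$ groups. Scores of level $\ell$ will be rounded to odd multiples of $2^\ell$. These grids are disjoint, and between consecutive points of one grid there is at most one point from all the coarser grids together. This provides the nesting in the coin-tossing picture.

Each process acts as follows.
\begin{enumerate}
\item Compute $(z,w)$ by Lemma~\ref{Lem:confine}, and put $x_a=8M(mz_a+a)$.
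\item Apply Lemma~\ref{Lem:round} to $(x,4mw)\in\Z^{2m}$ with $H=8Mm$. Write the output as $(\hat x,4m\hat w)$.
\item Put $\hat\pi_a=\sum_{b\le a}\hat w_b$. Assign each $a$ with $\hat w_a=1$ to group $\ceil{\hat\pi_a/g}$.
\item For all $j\in[J]$ in parallel, run Lemma~\ref{Lem:select} on the problem of Definition~\ref{Def:balanced}. The value for group $j$ is $v_a=\hat x_a/2^{\ell_j+1}-1/2$, defined on the alternatives assigned to that group.
\item If $a$ is assigned to group $j$ and lies in the domain of the option $o$ chosen for that group, put $s_a=2^{\ell_j}(2o_a+1)$. For every other $a$, put $s_a=\hat x_a$. Sort $s$ and decide the result.
\end{enumerate}

For the analysis, fix an execution. Let $(y,4m\omega)$ be the reference point of Step~2, and put $\pi_a=\sum_{b\le a}\omega_b$. Every process has
\begin{equation}\label{Eq:errors}
|\hat x_a-y_a|<1,\qquad|\hat w_a-\omega_a|<\frac1{4m},\qquad|\hat\pi_a-\pi_a|<\frac14.
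\end{equation}
By Lemma~\ref{Lem:confine}, $\hat w\in[0,1]^m$ has at most $\kappa$ nonzero coordinates, so the groups used in Step~3 are in $[J]$. Also $|D|\le\kappa$. For $a\in D$ we have $\hat w_a=\omega_a=1$. For $a\notin D$ we have $\hat x_a=y_a=x_a$, and these numbers are at least $8M$ apart. Let $E_j$ be the set of alternatives that at least one process assigns to group $j$.

\begin{lemma}\label{Lem:well-defined}
We have $|E_j|\le h$, and the set of values held for group $j$ belongs to $\mathcal T$. The algorithm satisfies unanimity and uses $r+O_\delta(1)$ rounds.
\end{lemma}
\begin{proof}
By \eqref{Eq:errors}, every $a\in E_j$ has $\omega_a>1-1/(4m)$ and $(j-1)g-1/4<\pi_a<jg+1/4$. Comparing the first and last members of $E_j$ gives $(|E_j|-1)(1-1/(4m))<g+1/2$. Thus $|E_j|-1<g+3/4$, and $|E_j|\le h$.

The value of a process for group $j$ is determined by $\hat x_a$, $\hat w_a$, and $\ceil{\hat\pi_a/g}$ for $a\in E_j$. Along the chain of outputs of Step~2, each of these quantities is nondecreasing and changes at most once. So there are at most $3h+1$ values. Any two differ by at most $2^{-\Lambda}\le\delta$ where both are defined. The scores $\hat x_a$ are bounded integers, so only finitely many values are possible over all executions. Hence Lemmas~\ref{Lem:select} and~\ref{Lem:hoeffding} apply, and Steps~2 and~4 take $O_\delta(1)$ exchanges.

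Every chosen option is an option for the value of some process, and $2^{\ell_j+1}\le M$. Therefore
\begin{equation}\label{Eq:move}
|s_a-y_a|<M+1\le2M\qquad\text{for all }a\in X.
\end{equation}
The vectors $x$ have margin $8M$, and so does $y$. Thus $s$ has positive margin.
\end{proof}

Let $Z$ be the set of alternatives in $D$ that all processes assign to the same group, and let $Z_j=Z\cap E_j$. The set $Z_j$ lies in the domain of every value and every chosen option for group $j$. If $a\in(D\setminus Z)\cap E_j$, then $\pi_a$ is within $1/4$ of a boundary between group $j$ and an adjacent group, that is, of $(j-1)g$ or $jg$. There are $J-1$ boundaries, and the numbers $\pi_a$ with $a\in D$ are at least $1$ apart. Consequently
\begin{equation}\label{Eq:irregular}
|D\setminus Z|\le J-1,\qquad|(D\setminus Z)\cap E_j|\le2.
\end{equation}

Now fix two correct processes, with final scores $s,s'$ and decisions $S,S'$. For $\xi\in\R$, let $N_j(\xi)$ be the number of $a\in Z_j$ with $s_a<\xi$, and define $N'_j(\xi)$ from $s'$ in the same way. The next lemma expresses the cancellation of the coins.

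\begin{lemma}\label{Lem:counts}
For all $j\in[J]$ and $\xi\in\R$, we have $|N_j(\xi)-N'_j(\xi)|\le9\delta h$.
\end{lemma}
\begin{proof}
Let $o,o'$ be the options that the two processes choose for group $j$. They are options for values $v,v'$ held in this execution. Let $q$ be the largest integer with $2^{\ell_j}(2q+1)<\xi$, and put $\chi(u)=\min\{1,\max\{0,q+1-u\}\}$. Then $N_j(\xi)=\sum_{a\in Z_j}\chi(o_a)$. The difference $\chi(o_a)-\chi(v_a)$ is $v_a-o_a$ if $q<v_a<q+1$, and is zero otherwise.

At most three alternatives with $q<v_a<q+1$ lie outside $Z_j$. Indeed, at most two are in $D\setminus Z$ by \eqref{Eq:irregular}, and at most one is outside $D$ because the scores outside $D$ are at least $8M$ apart. So \eqref{Eq:cancel} gives
\[
\Big|N_j(\xi)-\sum_{a\in Z_j}\chi(v_a)\Big|\le\delta h+3.
\]
The same holds for $N'_j$ and $v'$. Since $|\chi(v_a)-\chi(v'_a)|\le\delta$ on $Z_j$, the two counts differ by at most $3\delta h+6\le9\delta h$.
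\end{proof}

\begin{proposition}\label{Prop:SF-upper}
If $\kappa\ge h/\delta$, then $\SF(S,S')\le(1/4+19\delta)(1+2\delta)^2\kappa^2$.
\end{proposition}
\begin{proof}
Put $K=hJ$. Since $g\ge1/\delta$ and $h\le\delta\kappa$, we have $\kappa\le K\le(1+2\delta)\kappa$ and $J\le\delta K$. Each level contains at most $h\ceil{\delta J}\le2\delta K$ members of $Z$.

We first reduce to $Z$. By \eqref{Eq:move}, a pair $a,b$ can be inverted only if $|y_a-y_b|<4M$. So no two alternatives outside $D$ are inverted, and each member of $D$ is inverted with at most one alternative outside $D$. By \eqref{Eq:irregular}, at most $\kappa+(J-1)\kappa\le\delta K^2$ inverted pairs are not contained in $Z$. Writing $S|_Z$ for the ranking induced on $Z$, we get
\begin{equation}\label{Eq:restrict}
\SF(S,S')\le2\delta K^2+\sum_{a\in Z}\big|\rank_{S|_Z}(a)-\rank_{S'|_Z}(a)\big|.
\end{equation}

Fix $a\in Z_j$. The members of its own level contribute at most $2\delta K$ in absolute value to its rank difference. Members of other levels are never tied with $a$, so they contribute exactly
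\[
\sum_{i:\ \ell_i\ne\ell_j}\big(N_i(s_a)-N_i(s'_a)\big)+\sum_{i:\ \ell_i\ne\ell_j}\big(N_i(s'_a)-N'_i(s'_a)\big).
\]
The second sum has absolute value at most $9\delta K$ by Lemma~\ref{Lem:counts}. The absolute value of the first is the number of $b\in Z$ of other levels for which $s_b$ is strictly between $s_a$ and $s'_a$. This is zero if $s_a=s'_a$.

Suppose that $s_a\ne s'_a$. Members of lower levels belong to earlier groups, so there are at most $(j-1)h$ of them. For higher levels, note that the options $o,o'$ for group $j$ satisfy $|o_a-o'_a|<2+\delta$, and hence $|o_a-o'_a|\le2$. So at most two multiples of $2^{\ell_j+1}$ lie between $s_a$ and $s'_a$. Every grid point of a higher level is such a multiple, and each multiple belongs to at most one grid. Higher levels therefore account for at most $4\delta K$ alternatives.

Thus the term for $a$ in \eqref{Eq:restrict} is at most $15\delta K$, plus $(j-1)h$ if $s_a\ne s'_a$. By \eqref{Eq:compatible}, the latter happens for at most $(1/2+3\delta)h$ members of $Z_j$. Summing gives
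\[
\SF(S,S')\le17\delta K^2+\Big(\frac12+3\delta\Big)h^2\sum_{j=1}^J(j-1)\le\Big(\frac14+19\delta\Big)K^2.\qedhere
\]
\end{proof}

\subsection{The Main Theorem and Its Consequences}

\begin{theorem}[Main]\label{Thm:main}
Consider deterministic algorithms with inputs and outputs in $L(X)$. Suppose that $\nbar>mt$, and let $\kappa$ be as in Definition~\ref{Def:kappa}. Round counts apply to the $\SYNC$ model.
\begin{enumerate}
\item No algorithm using $r$ rounds solves $k$-set aggregation for $k<\kappa$, or $\epsilon$-approximate aggregation for $\epsilon<(\kappa^2-1)/6$ under $\KT$, or for $\epsilon<\floor{\kappa^2/4}$ under $\SF$.
\item Using $r+12$ rounds, one can solve $\kappa$-set aggregation, and one can solve $\floor{\kappa^2/4}$-approximate aggregation under $\KT$.
\item For every $\delta>0$ there is a constant $c_\delta$, depending on $\delta$ alone, such that $\epsilon$-approximate aggregation under $\SF$ can be solved using $r+c_\delta$ rounds whenever $\epsilon\ge(1/4+\delta)\kappa^2+c_\delta$.
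\end{enumerate}
\end{theorem}
\begin{proof}
Part (1) is Proposition~\ref{Prop:lower}, and part (2) is Propositions~\ref{Prop:set-upper} and~\ref{Prop:KT-upper}. For (3), choose $\delta_0=1/\Lambda$ so small that $(1/4+19\delta_0)(1+2\delta_0)^2\le1/4+\delta$, and let $h$ be the corresponding constant. If $\kappa\ge h/\delta_0$, apply Lemma~\ref{Lem:well-defined} and Proposition~\ref{Prop:SF-upper}. Otherwise use Proposition~\ref{Prop:KT-upper}, which gives footrule distance at most $\kappa^2/2\le h^2/(2\delta_0^2)$.
\end{proof}

\begin{corollary}[Spearman Footrule: Rounds]\label{Cor:rounds-SF}
Consider $\epsilon$-approximate aggregation under $\SF$ in the $\SYNC$ model with $n>mt$.
\begin{enumerate}
\item If $\epsilon<\floor{m^2/4}$, then every deterministic algorithm uses more than $t/\sqrt{4\epsilon+1}$ rounds.
\item If $\delta>0$ and $\epsilon$ is sufficiently large in terms of $\delta$, then $(1+\delta)t/(2\sqrt\epsilon)+O_\delta(1)$ rounds suffice.
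\item If $\delta>0$, $m$ is sufficiently large in terms of $\delta$, and $\epsilon\ge(1/4+\delta)m^2$, then $O_\delta(1)$ rounds suffice.
\end{enumerate}
\end{corollary}
\begin{proof}
For (1), an algorithm using $r$ rounds must have $\floor{\kappa^2/4}\le\epsilon$. Hence $\kappa<m$, so $t/r<\kappa\le\sqrt{4\epsilon+1}$. For (2), put $k=\ceil{2\sqrt\epsilon/(1+\delta)}$ and $r=\floor{t/k}+1$, so that $\kappa\le k$. Then $(1+\delta)k^2/4\le\epsilon/(1+\delta)+O_\delta(\sqrt\epsilon)$, and Theorem~\ref{Thm:main}(3) applies with parameter $\delta/4$. For (3), take $r=1$ and parameter $\delta/2$, and use $\kappa\le m$.
\end{proof}

Thus, for large $m$, there is an abrupt change at half of the footrule diameter. Below it, more than $t/m$ rounds are needed. Slightly above it, the number of rounds is bounded independently of $t$ and $m$.

\begin{corollary}[Spearman Footrule: Asynchronous Threshold]\label{Cor:async}
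In the $\ASYNC$ model with $n>(m+1)t$, the least $\epsilon$ for which $\epsilon$-approximate aggregation under $\SF$ is deterministically solvable is $(1/4+o(1))\min\{m,t+1\}^2$ as $\min\{m,t+1\}\to\infty$.
\end{corollary}
\begin{proof}
Combine parts (1) and (3) of Theorem~\ref{Thm:main}, with $\kappa=\min\{m,t+1\}$.
\end{proof}

In particular, let $t\ge m-1$ and let $m$ be large. As $n$ passes $(m+1)t$, the threshold falls from the full diameter \cite{WMP} to asymptotically half of the diameter. No further increase in $n$ lowers it asymptotically.

\begin{corollary}[Kendall Tau: Rounds]\label{Cor:rounds-KT}
In the $\SYNC$ model with $n>mt$ and $\epsilon<(m^2-1)/6$, the least number $r^*$ of rounds for deterministic $\epsilon$-approximate aggregation under $\KT$ satisfies
\[
\frac{t}{\sqrt{6\epsilon+1}}<r^*\le\frac{t}{\floor{\sqrt{4\epsilon+1}}}+13.
\]
For $\epsilon\ge\floor{m^2/4}$, thirteen rounds suffice.
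\end{corollary}
\begin{proof}
An algorithm using $r$ rounds has $(\kappa^2-1)/6\le\epsilon$, so $\kappa<m$ and $t/r<\kappa\le\sqrt{6\epsilon+1}$. For the upper bounds, apply Theorem~\ref{Thm:main}(2) with $r=\floor{t/k}+1$, where $k=\floor{\sqrt{4\epsilon+1}}$, and with $r=1$.
\end{proof}

\section{Related Work}\label{Sec:Related}

The two tasks, the use of cyclic preference lists against them, and the joint treatment of both models through $\nbar$ come from \cite{WMP}. Melnyk, Wang, and Wattenhofer \cite{MWW} earlier studied exact Byzantine agreement on rankings with the same validity condition, which they call Pareto validity. The counting argument in Lemma~\ref{Lem:safe} is the classical reason that sufficiently large supermajorities are acyclic \cite{FG}. The Kendall tau computation in Proposition~\ref{Prop:lower} is a form of Daniels' inequality between rank correlations \cite{Daniels}.

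The bound of $\floor{t/k}+1$ rounds for ordinary $k$-set agreement is due to Chaudhuri, Herlihy, Lynch, and Tuttle \cite{CHLT}, and Gafni \cite{Gafni} related it to asynchronous impossibility. Our lower bound for $k$-set aggregation is a direct consequence of the known results, and is included for comparison. Alistarh, Ellen, and Rybicki \cite{AER} used $2$-set agreement to obtain both lower bounds and algorithms for approximate agreement on graphs. Combining set agreement with a convergence phase follows their approach. Recently, Rybicki and Verbitsky \cite{RV} and Albert and Rajsbaum \cite{AR} gave connectivity criteria for approximate agreement on graphs and complexes, and \cite{RV} also derives synchronous round lower bounds. To our knowledge, the dependence on $\epsilon$ for rankings under unanimity, and in particular the footrule constant, has not been determined in this literature.

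Convergence by averaging goes back to \cite{DLPSW,Fekete}. The chains in Lemma~\ref{Lem:round} are simplices of Freudenthal's triangulation \cite{Freudenthal}, and rounding after a common shift is familiar from derandomization \cite{SaksZhou}. The link between common neighbors and connectivity comes from work on Hall's theorem for hypergraphs \cite{AH,Meshulam,ACK}. The tokens in Lemma~\ref{Lem:select} play the role of the triangulations used there, in which every vertex has few earlier neighbors.

\section{Conclusion}

When $\nbar>mt$, cyclic preferences no longer make synchronous aggregation impossible, but they still determine its cost. For the footrule, a single cyclic list on $\kappa$ alternatives gives a lower bound that is optimal up to a factor $1+\delta$, an additive constant in the distance, and a constant number of rounds. The same list gives the asymptotically exact asynchronous threshold.

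Two questions remain. For the Kendall tau metric, our bounds on the coefficient of $\kappa^2$ are $1/6$ and $1/4$. The uniform distribution on $Q_1,\dots,Q_\kappa$ has expected distance exactly $(\kappa^2-1)/6$, so the averaging step of Proposition~\ref{Prop:lower} cannot give more. Also, the constant $c(k)$ in Lemma~\ref{Lem:select} comes from compactness, and we have no explicit bound on $c_\delta$. An efficient selection algorithm would make the footrule result quantitative in $\delta$.

\begin{thebibliography}{99}

\bibitem{ACK} R.~Aharoni, M.~Chudnovsky, and A.~Kotlov. Triangulated spheres and colored cliques. \emph{Discrete \& Computational Geometry}, 28, 2002.

\bibitem{AH} R.~Aharoni and P.~Haxell. Hall's theorem for hypergraphs. \emph{Journal of Graph Theory}, 35, 2000.

\bibitem{AR} A.~Albert and S.~Rajsbaum. Solving approximate agreement on continuous and discrete spaces. arXiv:2606.23260, 2026.

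\bibitem{AER} D.~Alistarh, F.~Ellen, and J.~Rybicki. Wait-free approximate agreement on graphs. arXiv:2103.08949, 2021.

\bibitem{Bjorner} A.~Bj\"orner. Topological methods. In \emph{Handbook of Combinatorics}. Elsevier, 1995.

\bibitem{BG} E.~Borowsky and E.~Gafni. Generalized FLP impossibility result for $t$-resilient asynchronous computations. In \emph{STOC}, 1993.

\bibitem{Chaudhuri} S.~Chaudhuri. More choices allow more faults: Set consensus problems in totally asynchronous systems. \emph{Information and Computation}, 105, 1993.

\bibitem{CHLT} S.~Chaudhuri, M.~Herlihy, N.~A. Lynch, and M.~R. Tuttle. Tight bounds for $k$-set agreement. \emph{Journal of the ACM}, 47, 2000.

\bibitem{Daniels} H.~E. Daniels. Rank correlation and population models. \emph{Journal of the Royal Statistical Society, Series B}, 12, 1950.

\bibitem{DG} P.~Diaconis and R.~L. Graham. Spearman's footrule as a measure of disarray. \emph{Journal of the Royal Statistical Society, Series B}, 39, 1977.

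\bibitem{DLPSW} D.~Dolev, N.~A. Lynch, S.~S. Pinter, E.~W. Stark, and W.~E. Weihl. Reaching approximate agreement in the presence of faults. \emph{Journal of the ACM}, 33, 1986.

\bibitem{Fekete} A.~D. Fekete. Asymptotically optimal algorithms for approximate agreement. \emph{Distributed Computing}, 4, 1990.

\bibitem{FG} J.~A. Ferejohn and D.~M. Grether. On a class of rational social decision procedures. \emph{Journal of Economic Theory}, 8, 1974.

\bibitem{Freudenthal} H.~Freudenthal. Simplizialzerlegungen von beschr\"ankter Flachheit. \emph{Annals of Mathematics}, 43, 1942.

\bibitem{Gafni} E.~Gafni. Round-by-round fault detectors: Unifying synchrony and asynchrony. In \emph{PODC}, 1998.

\bibitem{HS} M.~Herlihy and N.~Shavit. The topological structure of asynchronous computability. \emph{Journal of the ACM}, 46, 1999.

\bibitem{Kahle} M.~Kahle. Topology of random clique complexes. \emph{Discrete Mathematics}, 309, 2009.

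\bibitem{MWW} D.~Melnyk, Y.~Wang, and R.~Wattenhofer. Byzantine preferential voting. In \emph{WINE}, 2018. arXiv:1803.02720.

\bibitem{Meshulam} R.~Meshulam. The clique complex and hypergraph matching. \emph{Combinatorica}, 21, 2001.

\bibitem{RV} J.~Rybicki and Y.~Verbitsky. Solvability of approximate agreement on graphs and simplicial complexes. arXiv:2606.24666, 2026.

\bibitem{SZ} M.~Saks and F.~Zaharoglou. Wait-free $k$-set agreement is impossible: The topology of public knowledge. \emph{SIAM Journal on Computing}, 29, 2000.

\bibitem{SaksZhou} M.~Saks and S.~Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. \emph{Journal of Computer and System Sciences}, 58, 1999.

\bibitem{WMP} K.~Wood, H.~Mendes, and J.~Pulaj. Distributed agreement in the Arrovian framework. In \emph{OPODIS 2024}, LIPIcs 324, Article 32. arXiv:2409.04685.

\end{thebibliography}

\end{document}
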